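# Necessary and sufficient conditions in the globally convexized filled function method for box constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu proved that certain functions $U=u-w(Av)$ are globally convexized filled functions for minimizing $f$ on a box, provided that $A$ exceeds a threshold which depends on the unknown global minimum. We take $u$ radial and $v=\max\{f(x_1^*)-f,0\}$, where $x_1^*$ is the current minimizer, and determine all continuous $w\ge0$ with $w(0)=0$ for which no threshold is needed. The condition is infinite variation near $0$ for continuous or Lipschitz objectives, a variation and integral test for $C^1$ and $C^{1,\alpha}$ objectives, and a growth test for analytic or polynomial objectives. Some differentiable $w$ work for all continuous objectives, while no local construction gives a $C^1$ globally convexized filled function for all $C^\infty$ objectives. For objectives with finitely many local minimal values, the same conditions characterize finite convergence with probability one of the algorithm with fixed $A$ and exact local line searches. We also show that the unconstrained problem is undecidable already for integer polynomials in one variable $x$ and the functions $\sin\pi x^j$.

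**Key Words:** Box constrained global minimization, globally convexized filled function, bounded variation, finite convergence, stopping rule.

## 1 Introduction

A local method for a nonconvex problem usually stops at a minimizer $x_1^*$ which is not global. The filled function method of Ge [6] continues the search by minimizing an auxiliary function. Ge and Qin [7] introduced globally convexized filled functions, whose minimizers, apart from one prefixed point, all have objective value below $f(x_1^*)$. Lucidi and Piccialli [11] gave smooth functions of this kind with two parameters.

Zhu [17] treated the box constrained problem with the one-parameter class $U(x)=u(x)-w(Av(x))$. His main result on this class [17, Theorem 7] gives a minimizer of $U$ in the lower region when $f$ is continuously differentiable and $A$ exceeds a threshold. The threshold involves the unknown global minimizers, so a fixed $A$ is guaranteed to work only down to a tolerance [17, Theorems 8 and 9]. His proof of convergence with probability one [17, Theorem 10] relies on a random trial point falling into the lower region.

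Filled functions without parameters have also been proposed, for example in [1, 2, 16]. That line of work descends from Ge's original definition, in which $x_1^*$ becomes a maximizer, and it studies particular formulas. To our knowledge, no necessary and sufficient condition has been given for a globally convexized filled function to work without a threshold.

We give such conditions for radial $u$, in every dimension (Theorem 7). When they hold, every $A>0$ works, there is no tolerance, and *every connected component* of the lower region contains a minimizer of $U$. When they fail, every $A$ fails for some objective of the class considered. The necessity proofs use changes of variable in the manner of Bruckner and Goffman [4] and Laczkovich and Preiss [9], who characterized the functions of one variable that can be reparametrized smoothly. Comparing a function of the level with the motion of sublevel sets is familiar from work on Łojasiewicz inequalities [3].

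Section 2 sharpens the undecidability result by which [17] motivates the box constraint. Section 3 gives the definition and a limit on smoothness. Section 4 proves the main theorem. Section 5 treats the algorithm and a stopping rule.

## 2 Undecidability of the unconstrained problem in one variable

Zhu [17, Theorem 2] uses polynomials in $x_1,\dots,x_n$ and $\sin\pi x_1,\dots,\sin\pi x_n$. The one-variable results of Richardson [13] and Wang [15] use nested sines. Laczkovich [8] removed $\pi$, keeping the nested functions $\sin(x\sin x^j)$. We keep $\pi$ and remove the nesting. The idea of encoding several variables by products of powers and sines is Richardson's.

**Theorem 1** ([12]) No algorithm decides whether a polynomial with integer coefficients has an integer zero.

**Theorem 2** No algorithm decides, for $f\in\mathbb Z[x,\sin\pi x,\sin\pi x^2,\dots]$, whether $f(x)\le0$ for some real $x$.

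**Proof.** Given $P\in\mathbb Z[m_1,\dots,m_k]$ of degree $d$, put
$$R(z_0,\dots,z_k)=\big(z_0^dP(z_1/z_0,\dots,z_k/z_0)\big)^2+(z_0-3)^2 .$$
If $P(m)=0$, then $R(\pi,\pi m)=(\pi-3)^2<1/4$. If $P$ has no integer zero, then $R\ge1$ on $\pi\mathbb Z^{k+1}$. For $0\le i\le k$ let
$$y_i=x^{3^i},\qquad z_i=2y_i\sin\pi y_i,\qquad E=\sum_i(\sin^2\pi y_i+\sin^2\pi y_i^2).$$

Write $y_i=N+a$ and $y_i^2=N'+b$ with integers $N,N'$ and $|a|,|b|\le1/2$. Then $|a|,|b|\le\sqrt E/2$ and $2y_ia=N'-N^2+b+a^2$. Also $z_i=\pm2y_i\sin\pi a$ and $|\pi a-\sin\pi a|\le2|a||\sin\pi a|$. Hence
$$\operatorname{dist}(z_i,\pi\mathbb Z)\le\pi(|b|+a^2)+2|a||z_i|\le(3+|z_i|)\sqrt E .$$
By the mean value theorem we can compute from $P$ positive integers $C,e$ such that $|R(z)-R(\zeta)|\le W\sqrt E$, where $W=C(1+\|z\|^2)^e$ and $\zeta$ is a point of $\pi\mathbb Z^{k+1}$ nearest to $z$. Set $f=4R(z)+4W^2E-1$. If $P$ has no integer zero, then $f\ge4(1-W\sqrt E+W^2E)-1\ge2$.

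Now let $m$ be an integer zero of $P$, let $m_0=1$, and fix $\epsilon>0$. Consider intervals $J_i=[N_i^2+m_i,N_i^2+m_i+\epsilon]$ with $N_i$ positive and even. If $J_i$ starts at $s$, its image under cubing has length at least $3\epsilon s^2$, while the candidates for $J_{i+1}$ are $O(s^{3/2})$ apart there. So for large $N_0$ we can choose each $J_{i+1}$ inside the image of $J_i$. Since $y_{i+1}^2=(y_i^2)^3$, some $x>0$ has $y_i^2\in J_i$ for all $i$.

Let $\epsilon\to0$ and $N_0\to\infty$. Then $y_i-N_i=(m_i+o(1))/(y_i+N_i)$, so $z_i\to\pi m_i$ and $E\to0$. Thus $f(x)\to4(\pi-3)^2-1<0$. Theorem 1 completes the proof. □

## 3 Definition of the filled function and a limit on its smoothness

Let $X\subset\mathbb R^n$ be a compact box with nonempty interior, and let $f$ be continuous on $X$. Minimizers are always taken relative to $X$. Fix $x_0\in X$. Let $x_1^*$ be a local minimizer of $f$, let $f_1=f(x_1^*)$, and put
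$$S_1=\{x\in X:f(x)\ge f_1\},\qquad S_2=\{x\in X:f(x)<f_1\}.$$
We call $(f,x_1^*)$ *admissible* if $f\ge f_1$ near $x_0$. This holds if $x_0=x_1^*$ or $f(x_0)>f_1$.

A point $y\in X$ is *stationary* for a function $U$ if
$$\liminf_{s\downarrow0}\frac{U(y+s(z-y))-U(y)}s\ge0\quad\text{for all }z\in X.$$
For differentiable $U$ this is the usual first order condition, as in [17].

**Definition 1** ([17]) A continuous function $U$ on $X$ is a *globally convexized filled function* of $f$ at $x_1^*$ if:

(1) $x_0$ is a local minimizer of $U$, and $S_1$ contains no other stationary point;

(2) $S_2$, if nonempty, contains a local minimizer of $U$.

We first show that continuous differentiability cannot be kept for all objectives, even if derivatives of $f$ of every order may be used. Consider a rule which assigns a function $U_f$ to each $C^\infty$ function $f$ having the local minimizer $x_1^*=x_0$. Call the rule *local* if $U_f(x)=U_g(x)$ whenever $f$ and $g$ agree near $x$ and near $x_0$.

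**Theorem 3** No local rule makes every $U_f$ a continuously differentiable globally convexized filled function.

**Proof.** Suppose that one does. Take an interior point $p\ne x_0$ of $X$, and disjoint closed balls $B_j\subset\operatorname{int}X\setminus\{p,x_0\}$ shrinking to $p$. Choose $C^\infty$ functions $g_j$, negative in $\operatorname{int}B_j$ and zero elsewhere, so small that $f=\sum g_j$ is $C^\infty$.

By property (2), $U_{g_j}$ has a local minimizer $y_j\in\operatorname{int}B_j$. By locality $U_f=U_{g_j}$ on $\operatorname{int}B_j$, so $\nabla U_f(y_j)=0$. Hence $\nabla U_f(p)=0$. Since $f(p)=0=f(x_0)$, this contradicts property (1). □

## 4 Characterization of the filled functions without a threshold

**Assumption 1** $u(x)=\eta(\|x-x_0\|)$, where $\eta$ is $C^1$ on $[0,\infty)$, $\eta(0)=0$, and $\eta'(r)>0$ for $r>0$.

This includes the radial functions of [17, Example 1] and the function $\|x-x_0\|$ used in the experiments there. Put $D=\max_X\|x-x_0\|$ and $L=\max_{[0,D]}\eta'$.

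**Assumption 2** The *profile* $w:[0,\infty)\to\mathbb R$ is continuous, and $w(0)=0$.

Both assumptions hold from now on. With $t_+=\max\{t,0\}$ and $A>0$, let
$$U(x)=u(x)-w(Av(x)),\qquad v(x)=(f_1-f(x))_+ .$$

Let $V(\delta)$ be the total variation of $w$ on $[0,\delta]$. For $\tau>0$ let
$$q(\tau)=\Big(\limsup_{h\downarrow0}\frac{w(\tau+h)-w(\tau)}h\Big)_+\in[0,\infty].$$
For $t\ge0$ and $0<\alpha\le1$ define the envelopes
$$\ell_0(t)=\inf_{\epsilon>0}\ \sup_{\tau>0,\,|\tau-t|<\epsilon}q(\tau),\qquad 
\ell_\alpha(t)=\sup_{\tau>0}\min\{q(\tau),|t-\tau|^{-\beta}\},\quad\beta=\frac\alpha{1+\alpha}.$$
Negative powers of $0$ and $\infty$ are read as $\infty$ and $0$. The first envelope is upper semicontinuous and the second is lower semicontinuous, so both are measurable. We write $|\cdot|$ also for Lebesgue measure.

Let $C^{1,\alpha}$ denote the functions with $\alpha$-Hölder gradient on $X$, and put $C^{1,0}=C^1$. Analytic means real analytic near $X$.

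**Definition 2** For each class $\mathcal F$ below, $w$ *passes the test for* $\mathcal F$ if the corresponding condition holds.

| Class $\mathcal F$ | Condition |
|---|---|
| continuous, or Lipschitz | $V(\delta)=\infty$ for all $\delta>0$ |
| $C^{1,\alpha}$, $0\le\alpha\le1$ | $V(\delta)+\int_0^\delta\ell_\alpha=\infty$ for all $\delta>0$ |
| analytic, or polynomial | $\limsup_{t\downarrow0}t^\theta q(t)=\infty$ for all $\theta\in(0,1)$ |

Property (1) needs no test.

**Theorem 4** If $w\ge0$ and $(f,x_1^*)$ is admissible, then $U$ has property (1). Moreover, $x_0-y$ is a descent direction of $U$ at every $y\in S_1\setminus\{x_0\}$.

**Proof.** We have $U\le u$, with equality on $S_1$ and hence near $x_0$. So $x_0$ is a local minimizer. For $y\in S_1$ with $r=\|y-x_0\|>0$,
$$\limsup_{s\downarrow0}\frac{U(y+s(x_0-y))-U(y)}s\le-r\eta'(r)<0.\qquad\square$$

We turn to property (2). Each class is invariant under positive scaling, so we may take $A=1$ in the proofs.

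In the next two lemmas $f_1$ is any number with $f_1\le f(x_0)$, and $G$ is a component of $S_2$ containing no local minimizer of $U$. The set $G$ is open in $X$ and closed in $S_2$. Let $\Delta=\sup_Gv$. For $0<t<\Delta$ the set $E_t=\{x\in G:v(x)\ge t\}$ is compact and nonempty. Let $x(t)$ be a point of $E_t$ nearest to $x_0$, and let $d(t)=\|x(t)-x_0\|>0$.

**Lemma 1** We have $v(x(t))=t$, the function $d$ is strictly increasing, and
$$w(t)-w(s)\le L\,(d(t)-d(s)),\qquad0<s<t<\Delta.\tag{1}$$

**Proof.** A point of $E_t$ with $v>t$ can be moved towards $x_0$ inside $E_t$. So every nearest point has $v=t$, which also shows that $d$ is strictly increasing.

Let $y$ minimize $U$ on $E_s$. If $v(y)>s$, then $y$ is a local minimizer of $U$ in $G$, which is excluded. Thus $v(y)=s$, and
$$\eta(d(s))-w(s)\le U(y)\le U(x(t))=\eta(d(t))-w(t).$$
This gives (1). □

The point $x(t)$ may jump and may lie on the boundary of the box. To handle this we consider all faces $F$ of $X$, including $X$ itself. Let $z_F$ be the point of $F$ nearest to $x_0$, and let $c_F=\|z_F-x_0\|$. Since $X$ is a box containing $x_0$,
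$$\|x-x_0\|^2=c_F^2+\|x-z_F\|^2,\qquad x\in F.$$
Choose $\delta\in(0,\Delta)$ so that no $c_F$ lies in $(d(0+),d(\delta)]$, and put
$$M(t)=\sum_F\sqrt{(d(t)^2-c_F^2)_+},\qquad0<t\le\delta .$$
Every term is bounded and nondecreasing. Write $\nabla_Ff$ for the component of $\nabla f$ parallel to $F$.

**Lemma 2** Let $f\in C^1$, and let $\omega$ be the modulus of continuity of $\nabla f$. Let $0<\tau\le\delta$ and $0<\lambda<q(\tau)$, and let $F$ be the face with $x(\tau)$ in its relative interior. Then:

(i) $F$ is not a vertex, and $\|\nabla_Ff(x(\tau))\|\le L/\lambda$;

(ii) if $0<t<\tau$, $\sigma>0$ and $\sigma(L/\lambda+\omega(\sigma))\le\tau-t$, then $M(\tau)-M(t)\ge\sigma$.

**Proof.** Put $x=x(\tau)$ and $\rho=\|x-z_F\|$. Since $c_F\le d(\tau)$, the choice of $\delta$ gives
$$c_F\le d(0+)<d(t)\quad\text{for all }t\in(0,\delta].\tag{2}$$
In particular $\rho>0$, so $F$ is not a vertex.

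Suppose that $g=\|\nabla_Ff(x)\|>0$. For small $s>0$ the point $x-s\nabla_Ff(x)/g$ lies in $F\cap G$, and its $v$-value is $t_s=\tau+gs+o(s)$. Hence $d(t_s)\le d(\tau)+s$, and (1) gives $w(t_s)-w(\tau)\le Ls$. The values $t_s$ fill a right neighborhood of $\tau$, so $q(\tau)\le L/g$. This proves (i).

For (ii), let $e=(x-z_F)/\rho$. By (i), for $0\le s\le\min\{\sigma,\rho\}$,
$$f_1-f(x-se)\ge\tau-s(L/\lambda+\omega(s))\ge t.$$
These points form a segment in $S_2$ starting at $x$, so they lie in $E_t$. By (2), $z_F\notin E_t$, whence $\sigma<\rho$. Therefore $d(t)^2\le c_F^2+(\rho-\sigma)^2$. The term of $M$ belonging to $F$ equals $\rho$ at $\tau$ and is at most $\rho-\sigma$ at $t$. □

**Theorem 5** Suppose that $w$ passes the test for $\mathcal F$. Let $f\in\mathcal F$, $A>0$, and let $f_1\le f(x_0)$ be any number. Then every component of $S_2$ contains a local minimizer of $U$.

**Proof.** Suppose that a component $G$ contains none. We show that the test fails.

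*Case 1: $f$ is continuous.* By (1), $w=Ld-(Ld-w)$ is a difference of bounded nondecreasing functions on $(0,\delta]$. Since $w$ is continuous at $0$, we get $V(\delta)<\infty$. This conclusion also holds in the remaining cases.

*Case 2: $f\in C^1$.* Let $M$ be differentiable at $t\in(0,\delta)$, and let $0<\lambda<\ell_0(t)$. For small $h>0$, the number $\sigma=\lambda h/(2L)$ satisfies $\omega(\sigma)\le L/\lambda$, and some $\tau\in(t-h,t+h)$ has $q(\tau)>\lambda$. Lemma 2(ii), applied to the levels $t-2h$ and $\tau$, gives
$$M(t+2h)-M(t-2h)\ge\lambda h/(2L).$$
Thus $\ell_0\le8LM'$ almost everywhere, and $\int_0^\delta\ell_0\le8LM(\delta)<\infty$.

*Case 3: $f\in C^{1,\alpha}$ with $\alpha>0$.* Let $\omega(\sigma)\le H\sigma^\alpha$ and $K=\max\{1,L+H\}$. Take $0<t<\tau\le\delta$, put $h=\tau-t$, and let $0<\lambda<\min\{q(\tau),h^{-\beta}\}$. The number $\sigma=\lambda h/K$ satisfies $\sigma^\alpha\le1/\lambda$, so $\sigma(L/\lambda+H\sigma^\alpha)\le h$. By Lemma 2(ii),
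$$h\min\{q(\tau),h^{-\beta}\}\le K(M(\tau)-M(t)).\tag{3}$$

For $\tau\in(0,\delta]$ with $q(\tau)>0$, put $\kappa(\tau)=\tau+q(\tau)^{-1/\beta}$. Let $k_\tau(s)=(\kappa(\tau)-s)^{-\beta}$ for $s<\tau$, and $k_\tau(s)=0$ otherwise. Since $\beta\le1/2$, (3) yields
$$\int_t^\tau k_\tau\le\min\{hq(\tau),2h^{1-\beta}\}\le2K(M(\tau)-M(t)).\tag{4}$$
This extends to $t=0$ with $M(0)=M(0+)$.

Consider the maximum of finitely many $k_\tau$. If $\tau<\tau'$ and $\kappa(\tau')\le\kappa(\tau)$, then $k_\tau\le k_{\tau'}$, and we may discard $\tau$. The remaining points $\tau_1<\dots<\tau_m$ have increasing $\kappa$. So the maximum equals $k_{\tau_i}$ on $(\tau_{i-1},\tau_i)$, where $\tau_0=0$, and vanishes beyond $\tau_m$. Summing (4) bounds its integral over $(0,\delta)$ by $2KM(\delta)$.

The $k_\tau$ are lower semicontinuous, so by the Lindelöf property $k=\sup_\tau k_\tau$ is the supremum of a countable subfamily. (Put $k=0$ if the family is empty.) Monotone convergence gives $\int_0^\delta k\le2KM(\delta)$.

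Let $\lambda$ be so large that $r=\lambda^{-1/\beta}\le\delta/2$. Let $Y\subset(-r,\delta)$ be the union of the intervals $(\tau-r,\tau)$ with $0<\tau<\delta$ and $q(\tau)>\lambda$. On $Y$ we have $k>(2r)^{-\beta}>\lambda/2$. If $0<t<\delta/2$ and $\ell_\alpha(t)>\lambda$, then $|t-\tau|<r$ for one of these $\tau$, so $t\in Y\cup(Y+r/2)\cup(Y+r)$. Hence
$$|\{t\in(0,\delta/2):\ell_\alpha(t)>\lambda\}|\le3\lambda^{-1/\beta}+3|\{t\in(0,\delta):k(t)>\lambda/2\}|.$$
The right side is integrable over large $\lambda$. Thus $\int_0^{\delta/2}\ell_\alpha<\infty$.

*Case 4: $f$ is analytic.* The Łojasiewicz inequality [10] states that if $g$ is analytic near $a$, then $\|\nabla g(x)\|\ge c|g(x)-g(a)|^\theta$ near $a$, for some $c>0$ and $\theta\in(0,1)$. For each face $F$ of positive dimension, apply it to $f$ on the affine hull of $F$, at the points of $F\cap\{f=f_1\}$. By compactness there are common constants $c,\theta$ such that $\|\nabla_Ff(x)\|\ge c\,v(x)^\theta$ whenever $x\in F$ and $v(x)>0$ is small enough. Lemma 2(i) now gives $q(\tau)\le(L/c)\tau^{-\theta}$ for small $\tau$. □

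For the converse we use Dini's monotonicity theorem [14]: a continuous function whose upper right derivative is nowhere positive on an interval is nonincreasing. It implies that
$$w(b)-w(a)\le\int_a^b\Lambda\tag{5}$$
whenever $\Lambda$ is finite and continuous on $(a,b)$ and $q\le\Lambda$ there.

**Theorem 6** Suppose that $w$ fails the test for $\mathcal F$, and let $A>0$. Then some $f\in\mathcal F$ has finitely many local minimizers, has $x_1^*=x_0$ as a strict local minimizer which is not global, and makes $U$ a strictly increasing function of $\|x-x_0\|$.

**Proof.** Write $r=\|x-x_0\|$ and $c=\frac12\min_{[D/2,D]}\eta'>0$.

For the first two rows of Definition 2, let the condition fail at $\delta$. We shall construct a continuous strictly increasing function $T$ on $[0,\delta]$ with $T(0)=0$ and
$$w(t)-w(s)\le T(t)-T(s),\qquad0\le s<t\le\delta.\tag{6}$$
Its inverse $\varphi$, extended by $0$ to the negative axis, will be Lipschitz or $C^{1,\alpha}$ as required. Given $T$, choose $r_0\in(D/2,D)$ with $c(D-r_0)<T(\delta)$, and set
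$$f(x)=r^2(r_0^2-r^2)_+^3-\varphi(c(r-r_0)).$$
Then $f\in\mathcal F$, $f_1=0$, and $S_2=\{x\in X:r>r_0\}\ne\emptyset$. As a function of $r$, $f$ first strictly increases and then strictly decreases. So any local minimizer other than $x_0$ is a local maximizer of $r$, hence a vertex. Since $v=\varphi(c(r-r_0))$, inequality (6) shows that $w(v)-cr$ is nonincreasing for $r\ge r_0$. Hence $U=\eta(r)-w(v)$ is strictly increasing in $r$. It remains to construct $T$.

*Case 1: continuous or Lipschitz objectives.* Take $T(t)=t+V(t)$. Then (6) holds and $\varphi$ is $1$-Lipschitz.

*Case 2: $C^{1,\alpha}$ objectives.* We first find a continuous $p:[0,\delta]\to[0,\infty)$ with
$$p(0)=0,\qquad q\le1/p\ \text{ on }(0,\delta],\qquad\int_0^\delta\frac{dt}{p(t)}<\infty.\tag{7}$$

For $\alpha=0$, the sets $C_j=\{0\}\cup\{t\in[0,\delta]:\ell_0(t)\ge j\}$, $j\ge1$, are compact and decreasing, and $\sum|C_j|\le\int_0^\delta\ell_0$. Let $\chi_j(t)=(1-\operatorname{dist}(t,C_j)/\epsilon_j)_+$, where $0<\epsilon_j\le1/j$ is so small that $\int\chi_j\le|C_j|+2^{-j}$. Then $\Lambda=1+\sum\chi_j$ is integrable and $\Lambda\ge\ell_0\ge q$. It tends to $\infty$ at each point of $\bigcap C_j$, and the sum is locally finite elsewhere. So $p=1/\Lambda$ is continuous and satisfies (7).

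For $\alpha>0$, take $p=\psi^\beta$, where
$$\psi(t)=\min\Big\{t,\ \inf_{\tau>0}\big(q(\tau)^{-1/\beta}+|t-\tau|\big)\Big\}.$$
The function $\psi$ is $1$-Lipschitz, and $q(t)\le1/p(t)\le\max\{t^{-\beta},\ell_\alpha(t)\}$. So (7) holds again.

Let $Z=\{p=0\}$, and let $\mu$ be the total variation of the Stieltjes measure $dw$ on $[0,\delta]$. It is finite and has no atoms. Define
$$T(t)=\int_0^t\frac{ds}{p(s)}+\mu(Z\cap[0,t]).$$
To get (6), split $(s,t)$ into its part in $Z$, where $dw\le\mu$, and the remaining open intervals, where (5) applies with $1/p$. Off $Z$ we have $T'=1/p$. On $Z$ we have $T'=\infty$, by continuity of $p$. Thus $\varphi'=p\circ\varphi$ is continuous and vanishes at $0$. This settles $\alpha=0$.

For $\alpha>0$, suppose that $\psi(s)=a<b=\psi(t)$. As $\psi$ is $1$-Lipschitz,
$$|T(t)-T(s)|\ge\int_0^{b-a}(a+y)^{-\beta}dy\ge b^{1-\beta}-a^{1-\beta}.$$
So $\psi^{1-\beta}\circ\varphi$ is $1$-Lipschitz. Its $\alpha$-th power is $\varphi'$, which is therefore $\alpha$-Hölder.

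*Case 3: analytic or polynomial objectives.* Here we define $f$ directly. There are an odd positive integer $m$ and $K,\delta>0$ with $q(t)\le Kt^{1/m-1}$ on $(0,\delta]$. By (5), $w(t)-Kmt^{1/m}$ is nonincreasing on $[0,\delta]$. Take $r_0=D/2$ and the polynomial
$$f(x)=-\big(\epsilon r^2(r^2-r_0^2)\big)^m,$$
where $\epsilon>0$ satisfies $(\epsilon D^4)^m\le\delta$ and $4\epsilon D^3Km\le c$. On $[r_0,D]$ the derivative of $v^{1/m}$ with respect to $r$ lies in $(0,4\epsilon D^3]$. So $w(v)-cr$ is nonincreasing there. Again $f$ first increases and then decreases with $r$, and we conclude as before. □

Theorems 4, 5 and 6 together give the main result.

**Theorem 7** Let Assumptions 1 and 2 hold with $w\ge0$, and let $\mathcal F$ be a class in Definition 2. The following are equivalent.

(a) $w$ passes the test for $\mathcal F$.

(b) For every $A>0$ and every admissible $(f,x_1^*)$ with $f\in\mathcal F$, $U$ is a globally convexized filled function and has a local minimizer in every component of $S_2$.

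(c) There is one $A>0$ for which $U$ is a globally convexized filled function for all admissible $(f,x_1^*)$ with $f\in\mathcal F$.

**Proof.** Theorems 4 and 5 give (a)⇒(b), the implication (b)⇒(c) is immediate, and Theorem 6 gives (c)⇒(a). □

For fixed $A$, the functions built from [17, Example 2] have the $C^1$ profile $t\mapsto w(A\gamma(t^2))$. By Theorem 6, with radial $u$ they fail for some polynomial objective. So does every power profile $t^a$, $a>0$. We now give profiles that pass the tests.

**Example 1** Let $w(t)=t^2(2+\sin t^{-2})$ and $w(0)=0$. The points $t_j=(\pi/2+j\pi)^{-1/2}$ show that $V(\delta)=\infty$ for all $\delta$, because $\sum t_j^2=\infty$. So this profile works for every continuous objective and every $A>0$. As $t\mapsto w(t_+)$ is differentiable on $\mathbb R$, the function $U$ is differentiable wherever $f$ is. By Theorem 3, no local rule can improve this to continuous differentiability for all smooth objectives.

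The additional conclusion of [17, Theorem 7] for large $A$ is retained. If $A^2\max_Xv^2>\max_Xu$, then $\min_XU<0$, so all global minimizers of $U$ lie in $S_2$. □

In the next two examples $S$ is a nondecreasing $C^\infty$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Example 2** For $C^1$ objectives, the class of [17], oscillation is not needed. Let $\Gamma\subset[0,1]$ be the Smith–Volterra–Cantor set, which has positive measure in every $[0,\delta]$. Let its gaps have lengths $g_j$ and midpoints $m_j$, $j\ge1$. Put $h_j=2^{-j}g_j^2$ and
$$w(t)=t^2+\sum_jh_jS\big((t-m_j)/h_j^2\big).$$
If $t\in\Gamma$ and the $j$-th term differs at $s$ and $t$, then $|s-t|\ge g_j/4$. So the series changes by at most $16|s-t|^2$ between $t$ and $s$. Off $\Gamma$ it is smooth. Hence $w$ is strictly increasing and differentiable, with $w'(0)=0$.

The slope reaches $1/h_j\ge2^j$ in the $j$-th gap, so $\ell_0=\infty$ on $\Gamma$. Thus $w$ passes the test for $C^1$. Being monotone, it fails the test for Lipschitz objectives. □

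**Example 3** For $0<a\le1$ let $w(t)=\sum_{j\ge1}2^{-j}S(4^j(t-j^{-a}))$. Its slope vanishes outside the intervals $I_j=[j^{-a},j^{-a}+4^{-j}]$, and its maximum on $I_j$ is of order $2^j$. The gaps between these intervals have lengths of order $j^{-1-a}$.

For $\alpha>0$, the integral of $\ell_\alpha$ is $O(2^{-j})$ on $I_j$ and of order $j^{-(1+a)/(1+\alpha)}$ on the adjacent gap. Also $\ell_0=w'$ is integrable. So $w$ passes the test for $C^{1,\alpha}$ exactly when $\alpha\ge a$. In particular, different values of $\alpha$ give different tests. □

**Example 4** Let $w(t)=1/\log(e+1/t)$ and $w(0)=0$. Then $w'(t)\sim1/(t\log^2t)$ as $t\downarrow0$, so $w$ passes the test for analytic objectives. It fails the test for $C^{1,1}$, since $\ell_1(t)\le\max\{(t/2)^{-1/2},\sup_{\tau\ge t/2}w'(\tau)\}$, which is integrable near $0$. □

## 5 The algorithm and its finite convergence

We use the scheme of [17], with a local line search in place of the random initial step. For $y\in\partial X\setminus\{x_0\}$ let $g(s)=U(y+s(x_0-y))$, $0\le s\le1$. An *exact local line search* returns the point given by a local minimizer of $g$ on $[0,1]$, and returns $x_0$ only if $g$ has no local minimizer in $[0,1)$. For $y=x_0$ it returns $x_0$. Taking the first local minimizer, in the spirit of Curry [5], is such a rule whenever a first one exists.

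**Algorithm**

Step 1. Fix any $A>0$ and any local minimizer $x_1^*$ of $f$.

Step 2. Put $x_0=x_1^*$ and form $U$.

Step 3. Draw $y$ uniformly on $\partial X$, independently of earlier draws. Let $x'$ be returned by an exact local line search from $y$. If $x'=x_0$, repeat Step 3.

Step 4. Replace $x_1^*$ by a local minimizer of $f$ with value at most $f(x')$, and go to Step 2.

### 5.1 Finite convergence

**Lemma 3** Let $w\ge0$ pass the test for $\mathcal F$, and let $f\in\mathcal F$. The search from $y$ returns a point of $S_2$ if the segment $[y,x_0]$ meets $S_2$, and returns $x_0$ otherwise.

**Proof.** Let $y\ne x_0$. By Theorem 4, every local minimizer of $g$ in $[0,1)$ gives a point of $S_2$. If the segment meets $S_2$, apply Theorem 5 with $n=1$ to the restriction of $f$ to the segment, parametrized by distance from $x_0$. It shows that such a local minimizer exists. □

**Theorem 8** Let $w\ge0$ and $A>0$. The following are equivalent.

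(a) $w$ passes the test for $\mathcal F$.

(b) For every $f\in\mathcal F$ with finitely many local minimal values, and every initial local minimizer, the algorithm reaches a global minimizer after finitely many searches with probability one.

**Proof.** Assume (a), and suppose that $x_1^*$ is not global. Then $S_2$ is nonempty and open in $X$. The points $y\in\partial X$ for which $[y,x_0]$ meets $S_2$ form a nonempty relatively open set, which has positive probability. By Lemma 3, Step 3 ends almost surely with $x'\in S_2$. Step 4 then reaches a smaller local minimal value. This can happen only finitely often, which proves (b).

If (a) fails, take $f$ from Theorem 6 and start at $x_0$. Every search returns $x_0$, so the algorithm never leaves this nonglobal minimizer. □

### 5.2 Stopping rule

Lemma 3 also gives a deterministic alternative to the Bayesian rule of [17]. Divide each side of $X$ into $N$ equal parts. Let $Y_N$ be the set of resulting grid points on $\partial X$, which has at most $2n(N+1)^{n-1}$ elements. Put $h=\operatorname{diam}X/N$.

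**Theorem 9** Let $0<\alpha\le1$, let $w\ge0$ pass the test for $C^{1,\alpha}$, and let $\nabla f$ be $\alpha$-Hölder with constant $H$. For any $A>0$, if the searches from all points of $Y_N$ return $x_0$, then
$$f(x_1^*)-\min_Xf\le\frac{H}{1+\alpha}h^{1+\alpha}.$$

**Proof.** By Lemma 3, $f\ge f_1$ on all the searched segments. Let $x^*$ be a global minimizer; we may assume $x^*\ne x_0$.

If $x^*\in\partial X$, choose $z\in Y_N$ within distance $h$ of $x^*$ on the smallest face containing $x^*$. Otherwise write $x^*=x_0+s(y^*-x_0)$ with $y^*\in\partial X$ and $0<s<1$. Choose $y\in Y_N$ within distance $h$ of $y^*$, and put $z=x_0+s(y-x_0)$.

In both cases $z$ lies on a searched segment, $\|z-x^*\|\le h$, and $\nabla f(x^*)^T(z-x^*)=0$. Hence $f_1\le f(z)\le f(x^*)+Hh^{1+\alpha}/(1+\alpha)$. □

## 6 Conclusions

For radial $u$ and nonnegative continuous profiles, we have determined exactly when the parameter threshold of [17] can be removed, for each class of objectives in Definition 2. The conditions depend on the smoothness of the objective but not on the dimension or the box. Differentiable profiles can satisfy them, and continuously differentiable ones cannot.

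The results of Section 5 assume exact line searches. They do not bound the number of function evaluations, and we have made no numerical tests. The exact conditions for classes strictly between $C^{1,1}$ and the analytic functions are not determined here.
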